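# Multiplicative Weights in Zero-Sum Games: A Short Proof of Convergence to the Boundary

Claude

*Autonomous unpublished manuscript*

Bailey and Piliouras proved that the Multiplicative Weights Update (MWU) drives non-equilibrium play in zero-sum games to the boundary of the strategy space. When the equilibrium is unique and not interior, and the step size is small, play approaches the smallest face containing it. We obtain their whole theorem from three substitutions into the logarithm of the update rule. Two substitutions give convergence to the boundary in every game and for every step size, without a case distinction, a regret bound, a genericity theorem or the minimax theorem. The third, together with Farkas' lemma, identifies the face. The method also removes two hypotheses:

- **Step size:** Convergence to the face holds for every fixed step size.
- **Networks:** Convergence to the boundary holds in constant-sum polymatrix games with or without an interior equilibrium.

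## 1 INTRODUCTION

When two agents use MWU in a zero-sum game, their average play is close to a Nash equilibrium (NE) in the long run. The main theorem of Bailey and Piliouras [3, Theorem 3.3] shows that their actual play tends to the boundary.

The proof in [3] depends on where the equilibria lie. If one is interior, the K-L divergence from it is shown to increase, and compactness shows that it is unbounded. Otherwise a second argument is used:

1. Almost every game has a unique NE.
2. MWU has small regret.
3. Small regret makes the time average an approximate NE.
4. Approximate equilibria are close to the exact one.
5. By strict complementarity, strategies outside its support do badly there, so they die out.

The split arises because progress is measured from an equilibrium chosen in advance. We measure it from *the time average of the trajectory itself*. This reference point exists in every game, and skew-symmetry cancels all payoff terms at it.

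### 1.1 Results

Section 3 proves the theorem of [3] at full strength. It uses one identity with a free vector $w$, which is chosen in three ways.

| Choice of $w$ | Consequence |
|---|---|
| The time average | Every interior limit point is an equilibrium. |
| That limit point | The trajectory started there. |
| Best replies, with weight $-1$ placed on a non-essential strategy | That strategy dies out. |

The first two rows prove convergence to the boundary in all games, which in [3] takes both arguments and excludes some degenerate games. The third row has the same mechanism as the second argument of [3], but one substitution and a Taylor bound replace the passage through regret and approximate equilibria. Strict complementarity is proved where it is used.

Section 4 contains the two extensions. The main proof does not depend on them.

### 1.2 Related Work

**Divergence in discrete time.** Outward motion of discrete-time selection dynamics in zero-sum games goes back to Akin and Losert [1]. Besides [3], the closest work is that of Cheung [7], who proves convergence to the boundary in graphical constant-sum games with a fully mixed NE. In [5], the monotonicity of the divergence is explained by convexity of a Hamiltonian. For stochastic MWU with a non-interior NE, [2] follows the route of [3] and remarks that the restrictions to small steps and two players can probably be lifted.

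**Borrowed ideas.** Our identity is the potential calculation of Freund and Schapire [8], kept as an equality. Relating logarithms of frequencies to time averages is classical in population dynamics [9]. The use of Jensen's inequality comes from [3]. Examining a limit point at which the increments vanish is LaSalle's argument, and reusing that point as the reference is familiar from Fejér monotone sequences. Strict complementarity and its derivation from linear duality are standard [6, 12]. What we have not found in earlier treatments is the use of the time average and of a signed vector as reference points, and the resulting proof without cases.

**Fixed step sizes and fictitious play.** Lemma 4.1 adapts Robinson's induction over subgames [13]. It amounts to sublinear regret in self-play at a fixed step size, a phenomenon studied for gradient descent in [4]. We claim no novelty for that statement, since MWU can be viewed as a weakened fictitious play [11, 15] (see [10] for continuous time). We include a direct proof.

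## 2 DEFINITIONS

### 2.1 Constant-Sum Games

Adding a constant to a player's payoffs changes neither the equilibria nor MWU. We may therefore assume that the payoff matrices are $A\in\mathbb R^{m\times n}$ and $-A$.

A profile is a point $z=(x,y)$ of $\mathcal X=\Delta_m\times\Delta_n$, and we call $x$ and $y$ its *blocks*. It is *fully mixed*, or *interior*, if all its coordinates are positive. Otherwise it lies on the *boundary*. The vector of payoffs to pure strategies is

$$Mz=(Ay,\,-A^\top x),\qquad\text{where } M=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}=-M^\top .$$

In particular $\langle z,Mz\rangle=0$. Since $\max_i(Ay)_i\ge x^\top Ay\ge\min_j(A^\top x)_j$, the quantity

$$\operatorname{gap}(z)=\max_i(Ay)_i-\min_j(A^\top x)_j$$

is nonnegative, and it vanishes exactly when $z$ is a NE.

### 2.2 Multiplicative Weights Update

Fix a step size $\epsilon>0$ and put $\eta=\ln(1+\epsilon)$. The dynamics are

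$$x_i^{t+1}=\frac{x_i^t\,e^{\eta(Ay^t)_i}}{Z_1(z^t)},\qquad y_j^{t+1}=\frac{y_j^t\,e^{-\eta(A^\top x^t)_j}}{Z_2(z^t)},\tag{MWU}$$

where $Z_1(z)=\sum_i x_ie^{\eta(Ay)_i}$ and $Z_2(z)=\sum_j y_je^{-\eta(A^\top x)_j}$. The support of $z^t$ never changes. Write

$$h=\ln Z_1+\ln Z_2,\qquad H_T=\sum_{t=0}^{T-1}h(z^t),\qquad \bar z^T=\frac1T\sum_{t=0}^{T-1}z^t .$$

The function $h$ is continuous on $\mathcal X$. Jensen's inequality gives

$$h(z)\ \ge\ \eta\langle z,Mz\rangle=0.\tag{1}$$

As the exponential is strictly convex, equality at a fully mixed $z$ forces $Mz$ to be constant on each block.

### 2.3 Two Textbook Facts

Logarithms of vectors are taken coordinatewise.

**Gibbs' inequality.** For fully mixed $p$ and $z$, the K-L divergence $D_{KL}(p\|z)=\langle p,\ln p-\ln z\rangle$ is positive unless $p=z$.

**Farkas' lemma** [14, Chapter 7]. The system $Ay\le b$ has a solution $y\ge0$ if and only if $\langle x,b\rangle\ge0$ for every $x\ge0$ with $A^\top x\ge0$.

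## 3 CONVERGENCE TO THE BOUNDARY

**Lemma 3.1.** *Let $z^0$ be fully mixed and $T\ge1$. Let $w\in\mathbb R^m\times\mathbb R^n$ be any vector whose blocks each sum to $1$, with negative entries allowed. Then*

$$H_T=\langle w,\ln z^0-\ln z^T\rangle+\eta T\,\langle w,M\bar z^T\rangle.\tag{2}$$

*Proof.* Take logarithms in (MWU) and pair with $w$. This gives $h(z^t)=\langle w,\ln z^t-\ln z^{t+1}\rangle+\eta\langle w,Mz^t\rangle$. Sum over $t<T$. □

**Definition 3.2.** A pure strategy is *essential* if some NE gives it positive probability.

**Theorem 3.3.** *Consider (MWU) in a 2-player constant-sum game.*

*(a) For every $\epsilon>0$, every non-equilibrium initial condition converges to the boundary.*

*(b) If the NE is unique, there is an $\epsilon_0>0$, depending only on the game, with the following property. For every $\epsilon<\epsilon_0$ and every fully mixed initial condition, the probability of each non-essential strategy tends to $0$. That is, play converges to the face spanned by the essential strategies.*

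Part (a) contains both boundary assertions of [3, Theorem 3.3], the one for almost every game and the one for games with an interior NE. Part (b) is the remaining assertion. Its fully mixed start is implicit in [3] and cannot be omitted, because every pure profile is a fixed point.

*Proof of (a).* The boundary is invariant, so let $z^0$ be fully mixed. Suppose $z^T$ does not converge to the boundary. Then some subsequence converges to a fully mixed profile $p$. We show that $z^0$ is a NE.

**Take $w=\bar z^T$.** The last term of (2) vanishes by skew-symmetry, leaving

$$H_T=\langle\bar z^T,\ln z^0-\ln z^T\rangle.\tag{3}$$

The right side is bounded along the subsequence. So the nonnegative series $\sum_t h(z^t)$ converges, and $h(p)=0$ by continuity. By the equality case of (1), $Mp$ is constant on each block. Hence $p$ is a NE, and $\langle z,Mp\rangle=\langle p,Mp\rangle=0$ for all $z\in\mathcal X$.

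**Take $w=p$.** The last term of (2) vanishes again, because $\langle p,M\bar z^T\rangle=-\langle\bar z^T,Mp\rangle=0$. Thus

$$\langle p,\ln z^T-\ln z^0\rangle=-H_T\le0 .$$

Passing to the limit along the subsequence gives $D_{KL}(p\|z^0)\le0$. So $z^0=p$, which is a NE. □

*Proof of (b).* Let $(x^*,y^*)$ be the NE, and shift $A$ so that $x^{*\top}Ay^*=0$. Then $Ay^*\le0$ and $A^\top x^*\ge0$. By symmetry between the players and finiteness, it suffices to treat one row $k$ with $x_k^*=0$.

We first check that $k$ is not a best reply to $y^*$. Any nonzero $x\ge0$ with $A^\top x\ge0$ forms, once normalized, a NE with $y^*$. It is therefore a multiple of $x^*$ and has $x_k=0$. Farkas' lemma now gives $y\ge0$ with $Ay\le-e_k$. By uniqueness again, this $y$ is a positive multiple of $y^*$, so $(Ay^*)_k<0$.

Consider the continuous function

$$f(z)=\operatorname{gap}(z)+\Big(\max_i(Ay)_i-(Ay)_k\Big).$$

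Both summands are nonnegative. The first is positive away from the NE, and the second is positive at it. Hence $\delta=\min_{\mathcal X}f>0$.

**Take $w=(2e_i-e_k,\ e_j)$,** where row $i$ and column $j$ are best replies to $\bar z^T$. Then $\langle w,M\bar z^T\rangle=f(\bar z^T)\ge\delta$. Logarithms of probabilities are nonpositive, so $-\langle w,\ln z^T\rangle\ge\ln x_k^T$ and $\langle w,\ln z^0\rangle\ge-C$, where $C=3\|\ln z^0\|_\infty$. Thus (2) yields

$$\ln x_k^T\ \le\ C+H_T-\eta\delta T.\tag{4}$$

Let $a=\max_{i,j}|A_{ij}|$ and suppose $\eta<\min\{1/a,\ \delta/(2a^2)\}$. Using $\ln Z\le Z-1$, and $e^s\le1+s+s^2$ for $|s|\le1$, we get

$$h(z)\le\eta\langle z,Mz\rangle+2\eta^2a^2=2\eta^2a^2<\eta\delta .$$

So the right side of (4) tends to $-\infty$. □

## 4 EXTENSIONS

### 4.1 Arbitrary Step Sizes

The step size entered only in the last estimate, to make $H_T$ grow more slowly than $\eta\delta T$. In fact $H_T$ is always sublinear. Write $H_T(z)$ for its value on the trajectory starting at $z$. This is a continuous function on $\mathcal X$.

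**Lemma 4.1.** *For every $A$, $\epsilon>0$ and $\gamma>0$ there is a $K$ such that $H_T(z)\le\gamma T+K$ for all $z\in\mathcal X$ and all $T\ge0$.*

*Proof.* We use induction on $m+n$. If $m=n=1$, then $h=0$.

Otherwise the boundary is a finite union of invariant faces. On each of them, (MWU) and $h$ are those of a game with one strategy deleted. The induction hypothesis, applied with $\gamma/2$, gives an $L\ge1$ such that $H_L<\gamma L$ on the boundary. The compact set $\{H_L\ge\gamma L\}$ therefore misses the boundary. So there is an $r\in(0,1)$ such that $H_L(z)<\gamma L$ whenever some coordinate of $z$ is less than $r$.

Fix $z^0$ and $T$. Let $s\le T$ be the last time at which all coordinates of $z^s$ are at least $r$, and put $s=0$ if there is no such time. Then $H_s\le2\ln(1/r)$. This is trivial if $s=0$. If $s>0$, then $z^0$ is fully mixed and the bound follows from (3).

Cut the times $s+1,\dots,T-1$ into consecutive intervals of length $L$, with fewer than $L$ times left over. Each interval starts at a profile with a coordinate less than $r$, so it contributes less than $\gamma L$ to $H_T$. The leftover times and time $s$ contribute at most $L\max_{\mathcal X}h$. Hence

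$$H_T\le\gamma T+2\ln(1/r)+L\max_{\mathcal X}h.\qquad\square$$

**Theorem 4.2.** *Consider any 2-player constant-sum game, any $\epsilon>0$ and any fully mixed initial condition. If a pure strategy is a best reply at no NE, its probability tends to $0$ exponentially fast. In particular, Theorem 3.3(b) holds for every $\epsilon>0$.*

*Proof.* By symmetry, let the strategy be row $k$. The hypothesis says that the two summands of $f$ never vanish together. So $\delta>0$, and (4) holds as before. Apply Lemma 4.1 with $\gamma=\eta\delta/2$. When the NE is unique, the proof of Theorem 3.3(b) showed that every non-essential strategy satisfies the hypothesis. □

### 4.2 Polymatrix Games

In a pairwise constant-sum polymatrix game, each of $N$ players chooses a mixed strategy $x_i$. Player $i$ receives $\sum_{j\ne i}x_i^\top A^{ij}x_j$, where every entry of $A^{ij}+(A^{ji})^\top$ equals a constant $c_{ij}$. The next result is [3, Theorem 3.4] without the assumption of a fully mixed NE.

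**Theorem 4.3.** *In every such game and for every $\epsilon>0$, every non-equilibrium initial condition converges to the boundary under MWU.*

*Proof.* Subtract $c_{ij}/2$ from each entry of $A^{ij}$. The payoff vector becomes $Mz$, where $M=(A^{ij})$ has zero diagonal blocks and is skew-symmetric. Let $h$ be the sum of the logarithms of the $N$ normalizing factors. Then (1), its equality case, Lemma 3.1 and the proof of Theorem 3.3(a) hold verbatim with $N$ blocks. □

## 5 CONCLUSIONS

Convergence to the boundary can be proved without knowing anything in advance about the equilibria of the game. By (3), a trajectory with an interior limit point has bounded $H_T$. That limit point is then an equilibrium, and the trajectory can approach it only by starting there. Linear duality is needed only to say which strategies disappear.
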